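# On mode testing and the dip of a multivariate distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a density on $\mathbb R^d$ unimodal if its level sets are convex. In every dimension we define an affine invariant dip which has no tuning parameter, vanishes at a density exactly when it is unimodal, and gives the usual dip statistic when $d=1$. For unimodal densities with a nondegenerate mode, sufficiently curved contours and a finite moment of some order, the sample dip is of exact size $n^{-(d+2)/(d+4)}$, and its limit distribution depends on the density only through a scale factor. Under the same conditions the classical excess mass statistic, based on convex sets, obeys a limit law at this rate if and only if $d\le2$. In the plane its size is $n^{-2/3}$. The dip also yields a split-sample test that keeps its level in finite samples at every unimodal density and is consistent against every other density. Against local perturbations of a regular mode this test attains the best possible rate.

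*AMS classification:* primary 62G10; secondary 62G20, 62H15

*Keywords:* Convex contours; Dip test; Excess mass test; Kiefer–Wolfowitz theorem; Local alternative hypothesis; Multivariate unimodality

## 1. Introduction

A test for modality needs a measure of departure from unimodality, and an account of how large that measure can be by chance. On the line both are available. Cheng and Hall (1998a) proved that the excess mass statistic of Müller and Sawitzki (1991) is twice the dip $D(\widehat F)$ of Hartigan and Hartigan (1985), where $\widehat F$ is the empirical distribution of an $n$-sample from $F$. They also showed that, for regular unimodal $F$,

$$n^{3/5}D(\widehat F)\to C(F)Z \tag{1.1}$$

in distribution, with the law of $Z$ free of unknowns. The limit is determined at the mode, because elsewhere the theorem of Kiefer and Wolfowitz (1976) gives errors of smaller order. Result (1.1) underlies the calibrated tests of Cheng and Hall (1998b) and Ameijeiras-Alonso et al. (2019).

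Less is known in $\mathbb R^d$. We say that $F$ is *unimodal* if it has a density $f$, possibly taking the value $\infty$, for which every set $\{f>\lambda\}$ is convex. This is the setting of the multivariate excess mass approach of Hartigan (1987), Müller and Sawitzki (1991) and Polonik (1995); see Nolan (1991) for ellipsoidal contours. Polonik bounded the order of the excess mass statistic under the null hypothesis. We know of no result that gives its exact order, or its limit distribution, at a smooth mode when $d\ge2$.

Other multivariate tests reduce the data to a spanning tree (Hartigan and Mohanty, 1992), to distances after projection (Kolyvakis and Likas, 2023), or to a variance ratio (Siffer et al., 2018). The last of these can misclassify multimodal distributions (Becquart et al., 2026). Rigorous procedures exist for assessing individual modes (Burman and Polonik, 2009; Genovese et al., 2016; Eckle et al., 2018) and for the narrower hypothesis of log-concavity (Dunn et al., 2021). They do not supply an analogue of (1.1).

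We shall define a dip $D$ in every dimension, and show that it vanishes at a density if and only if that density is unimodal. If $F$ has a nondegenerate mode $x_0$, and satisfies a curvature condition and a moment condition, we shall prove that

$$n^{(d+2)/(d+4)}\,2D(\widehat F)\to C(F)Z,\qquad C(F)=\left\{\frac{2^df(x_0)^{d+2}}{|\det f''(x_0)|}\right\}^{1/(d+4)}, \tag{1.2}$$

where $Z$ is now a positive variable whose continuous distribution depends only on $d$. Under the same conditions we settle when (1.2) holds with the excess mass statistic in place of $2D$. It does so, with its own $Z$, for $d=2$, and it fails for every $d\ge3$. These results are presented in Section 2.

The main step is a version of the Kiefer–Wolfowitz theorem for convex contours. In the plane the excess mass statistic is a difference of two terms, and a direct entropy argument controls each of them only to within $n^{-4/7}$. To reach $n^{-2/3}$ we show how to join two convex sets into one at very small cost.

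Section 3 treats level and power. It gives tests that are asymptotically exact under the conditions for (1.2), and a further test whose level is guaranteed for all sample sizes and all unimodal $F$. Technical arguments are in Section 4.

## 2. The dip in $d$ dimensions, and result (1.2)

Write $|A|$ for the volume of $A$. Given a set function $G$ and a real number $\lambda$, put $H_\lambda(A)=G(A)-\lambda|A|$. Define

$$E_k(G,\lambda)=\sup\sum_{j=1}^kH_\lambda(C_j),\qquad \Delta(G,\lambda)=E_2(G,\lambda)-E_1(G,\lambda),$$

the supremum being over disjoint, bounded, convex sets, which may be empty. The excess mass statistic is $\Delta(\widehat F)$, where $\Delta(G)=\sup_{\lambda>0}\Delta(G,\lambda)$.

Call a sequence $(A_0,\dots,A_{d+1})$ of closed, nondegenerate ellipsoids a *frame* if

$$\text{every convex set that meets each of }A_1,\dots,A_{d+1}\text{ contains }A_0. \tag{2.1}$$

For example, small balls at the vertices of a simplex form a frame with a small ball $A_0$ at an interior point. The *value* of a frame at level $\lambda$ is

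$$\min\{-H_\lambda(A_0),\,H_\lambda(A_1),\dots,H_\lambda(A_{d+1})\}.$$

A positive value indicates a deficit of mass surrounded by excesses. Let $2D(G,\lambda)$ be the supremum of zero and the values of all frames. The *dip* of $G$ is $D(G)=\sup_{\lambda>0}D(G,\lambda)$. Both $D$ and $\Delta$ are invariant under nonsingular affine maps.

**Theorem 2.1.** (a) *If $d=1$ then $2D(G)=\Delta(G)$ for every probability measure $G$.*

(b) *For every $d$, and every $F$ with a density, $D(F)=0$ if and only if $F$ is unimodal.*

(c) *For every $F$, $E\{D(\widehat F)-D(F)\}^2\le K/n$, where $K$ depends only on $d$.*

By part (a) and Theorem 3.1 of Cheng and Hall (1998a), $D(\widehat F)$ is the usual dip statistic when $d=1$.

From now on $T$ denotes either $2D$, with $d$ arbitrary, or $\Delta$, with $d=2$. Put $b=1$ in the first case and $b=3$ in the second.

The size of $T(\widehat F)$ is controlled by the convex sets on which $f$ is nearly constant. Define

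$$\omega(\delta,\bar\lambda)=\sup\{F(A):\ A\text{ convex},\ \lambda<f\le e^\delta\lambda\text{ on }A\text{ for some }0<\lambda\le\bar\lambda\}.$$

**Theorem 2.2.** *Let $F$ be unimodal, with a finite moment of some positive order. Fix $\bar\lambda<\infty$, and let $\delta=\delta_n\in[n^{-1},1]$. Then*

$$\sup_{0<\lambda\le\bar\lambda}T(\widehat F,\lambda)=O_p\{\delta\,\omega(\delta,\bar\lambda)+(n\delta)^{-1}(\log n)^b\}.$$

For the limit theorem we assume that

> $F$ is unimodal and has a finite moment of some positive order; $f$ has two continuous derivatives near its mode $x_0$, with $f''(x_0)$ negative definite; and for each $\bar\lambda<f(x_0)$ there exists $\gamma>d/2$ such that $\omega(\delta,\bar\lambda)=O(\delta^\gamma)$ as $\delta\to0$. $\qquad$ (2.2)

The last requirement limits the flatness of contours, and when $d=1$ it excludes shoulders. To check it, suppose that $\phi''\ge I$ on a compact convex set $A$, and that $\phi$ varies by at most $t$ there. If $x$ minimises $\phi$ on $A$, Taylor's theorem gives $|y-x|^2\le2t$ and $0\le\phi'(x)(y-x)\le t$ for $y\in A$. Hence

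$$|A|\le K\,t^{(d+1)/2}\big/\min_A|\phi'|. \tag{2.3}$$

It follows that (2.2) holds, with $\gamma=(d+1)/2$, whenever $-\log f$ has a continuous and uniformly positive definite Hessian on $\mathbb R^d$. It also holds for every multivariate $t$ density. Indeed, if $f\propto\phi^{-k}$ with $\phi=1+|x|^2$ and $k>d/2$, a convex set on which $s\le\phi\le se^{\delta/k}$ has probability $O(s^{d/2-k}\delta^{(d+1)/2})$, uniformly for $s$ bounded away from 1.

When $\gamma=(d+1)/2$, Theorem 2.2 bounds the dip at levels away from $f(x_0)$ by $O_p\{(n^{-1}\log n)^{(d+3)/(d+5)}\}$. For $d=1$ this is the Kiefer–Wolfowitz rate, $(n^{-1}\log n)^{2/3}$. In every dimension it is smaller than the contribution of the mode, which we describe next.

**Theorem 2.3** (Dip in all dimensions; excess mass in the plane). *Assume* (2.2), *and let $C(F)$ be as at* (1.2). *Then*

$$n^{(d+2)/(d+4)}\,T(\widehat F)\to C(F)Z$$

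*in distribution. The law of $Z$ depends only on $d$ and on the choice of statistic. It has no atoms, and $P(0<Z<\infty)=1$.*

The variable $Z$ is the same functional of white noise with a parabolic drift, and will be defined in Section 4. Since $C(F)=\pi^{-d/(d+4)}$ for a normal distribution, the quantiles of $Z$ may be approximated by simulating normal samples.

In three or more dimensions, convex sets fit the noise too well for such a result to hold.

**Theorem 2.4** (Excess mass for $d\ge3$). *Assume* (2.2). *There exists $\varepsilon>0$ such that, with probability tending to* 1,

$$\Delta(\widehat F)\ge\begin{cases}\varepsilon\, n^{-5/7}(\log n)^{3/7}&\text{if }d=3,\\ \varepsilon\, n^{-(d+2)/(2d+1)}&\text{if }d\ge4.\end{cases}$$

*In particular, $n^{(d+2)/(d+4)}\Delta(\widehat F)\to\infty$ in probability whenever $d\ge3$.*

We do not claim that these lower bounds are sharp.

## 3. Level and power of the tests

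We use the $d$-variate form of the local alternatives of Cheng and Hall (1998a). Let $\psi$ be continuous and compactly supported, with $\int\psi=0$. Put $\eta=n^{-1/(d+4)}$, and for $c>0$ let $F_n$ have density

$$f_n(x)=f(x)+(c\eta)^2\,\psi\left(\frac{x-x_0}{c\eta}\right). \tag{3.1}$$

Take $F_n=F$ if $c=0$. Under (2.2), $f_n$ is a density for large $n$, and its $L_1$ distance from $f$ is proportional to $(c\eta)^{d+2}$.

Put $\theta(y)=\psi(y)+\frac12y^{\mathsf T}f''(x_0)y$ and $\Theta(A)=\int_A\theta$. We shall ask that

$$T(\Theta,\lambda)>0\quad\text{for some real }\lambda. \tag{3.2}$$

For the dip, the proof of Theorem 2.1(b) shows that (3.2) holds whenever some set $\{\theta>\lambda\}$ is not convex. For the excess mass it holds, for example, if some such set consists of two separated convex pieces and $|\{\theta=\lambda\}|=0$.

Fix $0<\alpha<1$, and choose $z_\alpha$ with $P(Z>z_\alpha)=\alpha$. Let $\widehat C$ be any estimator that is consistent for $C(F)$ under $F$. One may use kernel estimators of $f$ and $f''$, as Cheng and Hall (1998b) did for $d=1$.

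**Theorem 3.1** (Calibrated tests). *Assume* (2.2). *For each $c\ge0$ the limit*

$$p(c)=\lim_{n\to\infty}P_{F_n}\{T(\widehat F)>\widehat Cz_\alpha\eta^{d+2}\}$$

*exists, with $p(0)=\alpha$ and $0<p(c)<1$. If* (3.2) *holds then $p(c)\to1$ as $c\to\infty$. On the other hand, every sequence of tests satisfies*

$$\limsup_{n\to\infty}\,|P_{F_n}(\text{reject})-P_F(\text{reject})|\le\tfrac12\Big[\exp\Big\{c^{d+4}\textstyle\int\psi^2\big/f(x_0)\Big\}-1\Big]^{1/2}. \tag{3.3}$$

The right-hand side of (3.3) tends to 0 with $c$. Thus $n^{-(d+2)/(d+4)}$ is the smallest order of departure of the form (3.1) that any test can detect.

The level in Theorem 3.1 is asymptotic, and relies on (2.2). For the dip we can remove both restrictions, because a departure from unimodality is exhibited by only $d+2$ sets.

Suppose $n$ is even, discarding one observation if necessary, and let $\widehat F_1$ be the empirical distribution of the first half of the sample. Accept unimodality if $D(\widehat F_1)=0$. Otherwise use the first half to select, by any measurable rule, a frame and a level $\lambda>0$ whose value for $\widehat F_1$ is at least $D(\widehat F_1)$. This is half the supremum of the values. Let $Y_i$ be the number of observations from the second half that lie in $A_i$, and for $1\le i\le d+1$ define

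$$\pi_i=\frac{|A_i|}{|A_0|+|A_i|},\qquad P_i=\sum_{k\ge Y_i}\binom{Y_0+Y_i}{k}\pi_i^k(1-\pi_i)^{Y_0+Y_i-k}.$$

Reject unimodality if $\max_iP_i\le\alpha$. Sample splitting was used to assess candidate modes by Burman and Polonik (2009) and Genovese et al. (2016), and taking the largest $P_i$ is the intersection–union method (Berger, 1982).

**Theorem 3.2** (Split-sample dip test). *Let $d\ge1$.*

(a) *For every $n$ and every unimodal $F$, $P_F(\text{reject})\le\alpha$.*

(b) *If $F$ has a density and is not unimodal, then $P_F(\text{accept})\le K/\{\alpha nD(F)^2\}$, where $K$ depends only on $d$.*

(c) *If* (2.2) *holds, and* (3.2) *holds for the dip, then $\lim_{c\to\infty}\liminf_{n\to\infty}P_{F_n}(\text{reject})=1$.*

We do not study computation here. Note, however, that part (a) remains true however the frame is obtained from the first half, so an incomplete search can affect only the power.

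## 4. Technical arguments

The letter $K$ denotes a constant whose value may change. Probabilities are outer probabilities where necessary, and VW refers to van der Vaart and Wellner (1996).

For the dip, let $\mathcal A$ be the class of ellipsoids, and $\mathcal B(L)$ the class of ellipsoids contained in $L$. For the excess mass, let $\mathcal A$ be the class of bounded convex sets. In the plane, let $\mathcal B(L)$ then consist of the sets $\tau\setminus C$, where $\tau\subset L$ is an open triangle and $C$ is convex. We begin with a geometric lemma and a probabilistic one.

**Lemma 4.1.** *Take $G=\widehat F$ and $\lambda>0$, and let $L$ be compact and convex. Suppose $e\ge0$ is such that $H_\lambda(A)\le e$ for all $A\in\mathcal A$ that miss $L$, and $H_\lambda(S)\ge-e$ for all $S\in\mathcal B(L)$. Then $T(\widehat F,\lambda)\le8e$. The same is true if the sets in the definition of $T$ are confined to a given cube.*

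**Proof.** For the dip, (2.1) shows that in any frame either $A_0\subset L$ or one of $A_1,\dots,A_{d+1}$ misses $L$.

Now consider the excess mass. Replacing a set by the convex hull of the data in it does not reduce $H_\lambda$, so $E_2$ is attained by disjoint compact convex sets $C_1,C_2$. If one of them misses $L$ then $E_2\le E_1+e$.

Otherwise choose coordinates $(x,y)$ with $x<0$ on $C_1$ and $x>0$ on $C_2$. Let $z^+$ and $z^-$ be the highest and lowest points of the axis $x=0$ in the convex hull of $(C_1\cup C_2)\cap L$. This hull has points on both sides of the axis. It therefore lies in a region $V=\{g^-(x)\le y\le g^+(x)\}$ bounded by supporting lines through $z^-$ and $z^+$. Each $z^\pm$ is a proper convex combination of points $z_1^\pm\in C_1\cap L$ and $z_2^\pm\in C_2\cap L$, which must lie on the line $y=g^\pm(x)$. Let $\Pi\subset L$ be the convex hull of these four points, and put

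$$C=(C_1\cap V)\cup\Pi\cup(C_2\cap V).$$

The set $C$ is convex. If $z^+=z^-$ then $V$ is a line, and $C$ is a union of overlapping segments. Otherwise $\Pi$ is the part of $V$ between the two chords $[z_i^-,z_i^+]\subset C_i\cap V$, and $(C_i\cap V)\setminus\Pi$ lies beyond the $i$th chord. A segment joining two points of $C$ stays in $V$. The chords cut it into pieces, each of which has both ends in one of the three convex sets that make up $C$.

Each $C_i\setminus V$ is a disjoint union of two convex sets that miss $L$. Hence

$$E_1\ge H_\lambda(C)\ge E_2-4e+H_\lambda\{\Pi\setminus(C_1\cup C_2)\}.$$

Up to a set of area zero, $\Pi$ is the disjoint union of the open triangles $z^+z_i^+z_i^-$ and $z^+z_i^-z^-$, for $i=1,2$. Each lies on one side of the axis, and so meets at most one of $C_1,C_2$. Since $H_\lambda\ge0$ on sets of area zero, the last term in the display is at least $-4e$. $\square$

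Put $\Phi(m)=m^{1/2}$ when $\mathcal A$ consists of ellipsoids or of planar convex sets. For convex sets in higher dimensions, put $\Phi(m)=m^{1/2}(1+\log m)$ if $d=3$, and $\Phi(m)=m^{(d-1)/(d+1)}$ if $d\ge4$.

**Lemma 4.2.** *Let $\hat\mu$ be the empirical measure of an $n$-sample from a law $\mu$ on $\mathbb R^d\cup\{\infty\}$ whose density on a cube $Q$ is at most $\lambda$. Put $\nu=n(\hat\mu-\mu)$. Let $0<\delta\le1$, $t\ge1$ and $\ell=t+\log(2+n\delta^2\lambda|Q|)$. With probability at least $1-e^{-t}$, all $A\in\mathcal A$ satisfy*

$$|\nu(A\cap Q)|\le K\{\Phi(m)+(m\ell)^{1/2}+\ell\},\qquad m=n\lambda|A\cap Q|+\delta^{-2}. \tag{4.1}$$

*For ellipsoids and for planar convex sets, on the same event,*

$$|\nu(S)|\le n\delta\lambda|S|+K\ell^b/\delta \tag{4.2}$$

*whenever $S=A\cap Q$ with $A\in\mathcal A$, or $S\in\mathcal B(Q)$. Here $K$ depends only on $d$.*

**Proof.** First fix a rectangular box $\Pi$, of any orientation. Put $m_0=1+n\lambda|\Pi|$ and $U=\sup_{A\in\mathcal A}|\nu(A\cap Q\cap\Pi)|$. We claim that $EU\le K\Phi(m_0)$.

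For ellipsoids this is the maximal inequality for Vapnik–Chervonenkis classes (VW, Theorem 2.14.1). For each $j$, the convex subsets of $\Pi$ are covered by at most $\exp(h_j)$ brackets of volume $2^{-j}|\Pi|$, where $h_j=K2^{j(d-1)/2}$ (Bronshtein, 1976; VW, Corollary 2.7.9). Chain the upper brackets, and separately the lower brackets, up to level $J$. Bernstein's inequality, applied to the links, gives

$$EU\le m_02^{-J}+K\sum_{j=0}^J\{(m_02^{-j}h_j)^{1/2}+h_j\}.$$

Taking $2^J\asymp m_0^{2/(d+1)}$ proves the claim. By Talagrand's inequality (Massart, 2000),

$$P\{U>2EU+K(m_0x)^{1/2}+Kx\}\le e^{-x}. \tag{4.3}$$

Put $v=(n\delta^2\lambda)^{-1}$. There is a family of at most $(2+|Q|/v)^K$ boxes such that each convex $S\subset Q$ lies in one of volume at most $K(|S|+v)$. To see this, rescale so that $|Q|=1$. If $v\ge1$, use $Q$ itself. Otherwise John's theorem places $S$ in a box of volume at most $K|S|$ and diameter at most $K$. Lengthening each side by $v$ adds at most $Kv$ to the volume, and leaves room to move the centre, sides and orientation to a grid of mesh $v/K$. Applying (4.3) to every box in the family, with $x=K\ell$, gives (4.1). The inequality $K(m\ell)^{1/2}\le\delta m+K^2\ell/\delta$ then gives (4.2) for $S=A\cap Q$.

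It remains to treat $S=\tau\setminus C$. We use an elementary case of the cap covering idea of Bárány and Larman (1988). Put $\zeta=\min\{1,(|S|+v)/|\tau|\}$. Let $\beta_1,\beta_2$ be the two smallest barycentric coordinates, relative to $\tau$, of a point of $S$. Allowing each $\beta_i$ to vary by less than $\beta_i/2$ produces a parallelogram in $\tau$, centred at that point, of area $2\beta_1\beta_2|\tau|$. At least half of it misses $C$, so $\beta_1\beta_2\le\zeta$. Consequently

$$2^k\beta_1+\beta_2/(2^{k+1}\zeta)\le2\quad\text{for some }0\le k\le\lceil\log_2(1/\zeta)\rceil.$$

Each such inequality defines a half-plane that cuts from $\tau$ an area of at most $8\zeta|\tau|$. Thus $S$ is covered by at most $K\ell$ of these caps.

Remove the earlier caps from each later one. This gives disjoint convex sets $\tau_j\subset\tau$, of area at most $8(|S|+v)$, with

$$\nu(S)=\sum_j\{\nu(\tau_j)-\nu(\tau_j\cap C)\}.$$

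By (4.1), $|\nu(S)|\le K\ell\{(m\ell)^{1/2}+\ell\}$ with $m=n\lambda|S|+\delta^{-2}$. This implies (4.2) with $b=3$. $\square$

**Proof of Theorem 2.1.** (a) Take a frame of value $v>0$ and any interval $I$. If $I\supset A_0$, remove $A_0$ from $I$. If not, $I$ misses $A_1$ or $A_2$, and we adjoin that interval. Either way $E_2\ge H_\lambda(I)+v$, and so $\Delta(G,\lambda)\ge2D(G,\lambda)$.

Conversely, it suffices to use compact intervals in computing $E_2$. If $J$ is the gap between two of them, $I_1$ and $I_2$, then

$$H_\lambda(I_1)+H_\lambda(I_2)-E_1\le\min\{-H_\lambda(J),H_\lambda(I_1),H_\lambda(I_2)\}.$$

The right-hand side is a limit of values of frames, obtained by shrinking $J$ and extending $I_1,I_2$ outwards.

(b) Let $F$ be unimodal. If $A_1,\dots,A_{d+1}$ all have $H_\lambda>0$ then each meets $\{f>\lambda\}$. By (2.1), $H_\lambda(A_0)>0$. Hence $D(F)=0$.

Conversely, suppose $D(F)=0$. Let $S_\lambda$ be the set of Lebesgue points at which $f>\lambda$, and $L_\lambda$ its convex hull. No Lebesgue point with $f<\lambda$ is interior to a simplex with vertices in $S_\lambda$, since small balls would then form a frame of positive value. By Carathéodory's theorem, the interiors of simplices with vertices in a countable dense subset of $S_\lambda$ cover almost all of $L_\lambda$. Therefore $f\ge\lambda$ almost everywhere on $L_\lambda$. Let $g(x)$ be the supremum of zero and the positive rationals $\lambda$ with $x\in L_\lambda$. Then $g=f$ almost everywhere, and $g$ has convex level sets.

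(c) Put $\Xi=\sup|\widehat F(A)-F(A)|$, over all ellipsoids $A$. Then $|D(\widehat F)-D(F)|\le\Xi/2$, and $E\Xi^2\le K/n$ by VW, Theorem 2.14.1. $\square$

**Proof of Theorem 2.2.** By the moment condition, with probability tending to 1 all the data lie in a cube $Q$ whose side is a fixed power of $n$. If $\lambda\le(n|Q|)^{-1}$ then Lemma 4.1, with $L=Q$, gives $T(\widehat F,\lambda)\le8/n$.

The remaining levels lie in $O(n\log n)$ intervals $[e^{j\delta/3},e^{(j+1)\delta/3}]$. For $\lambda$ in the $j$th interval, put $\lambda_-=e^{(j-1)\delta/3}$ and $\lambda_+=e^\delta\lambda_-$. Both $\lambda-\lambda_-$ and $\lambda_+-\lambda$ are at least $\delta\lambda_+/9$.

Retain an observation at $x$ with probability $\min\{1,\lambda_+/f(x)\}$, and otherwise send it to $\infty$. The resulting law $\mu$ has density $\min(f,\lambda_+)$. Apply (4.2) with $\lambda_+$, $\delta/9$ and $t=2\log n$. With probability tending to 1, for all $j$ and all the sets $S$ in (4.2),

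$$|\hat\mu(S)-\mu(S)|\le\tfrac19\delta\lambda_+|S|+e_n,\qquad e_n=K(n\delta)^{-1}(\log n)^b.$$

Let $L$ be the closure of $Q\cap\{f>\lambda_+\}$. If $S\in\mathcal B(L)$ then $\widehat F(S)\ge\hat\mu(S)\ge\lambda|S|-e_n$. If $A\in\mathcal A$ misses $L$ then no observation in $A\cap Q$ was removed, and

$$H_\lambda(A)\le H_\lambda(A\cap Q)\le\int_{A\cap Q}(f-\lambda_-)_++e_n\le\delta\,\omega(\delta,\bar\lambda)+e_n.$$

The last step holds because $A\cap Q\cap\{f>\lambda_-\}$ is convex and $f\le\lambda_+$ there. Now apply Lemma 4.1. $\square$

From here on we assume (2.2). The likelihood ratio of $n$ observations from $F_n$, relative to $F$, has second moment

$$\Big\{1+\int(f_n-f)^2/f\Big\}^n\to\exp\Big\{c^{d+4}\textstyle\int\psi^2\big/f(x_0)\Big\}.$$

By the Cauchy–Schwarz inequality this proves (3.3). It also shows that the alternatives are contiguous to $F$.

By affine invariance we may take $x_0=0$ and $f(x)=a\{1-|x|^2+o(|x|^2)\}$, where $a^{2/(d+4)}=C(F)$. Put

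$$h=(na)^{-1/(d+4)},\qquad\rho=ah^{d+2}=(nh^2)^{-1}=C(F)\eta^{d+2}.$$

After a corresponding change in $\psi$, and multiplication of $c$ by a constant,

$$f_n(hy)=a[1+h^2\{\psi_c(y)-q(y)\}],\qquad\psi_c(y)=c^2\psi(y/c),\qquad q(y)=h^{-2}\{1-f(hy)/a\}.$$

Here $\psi_0=0$, and $q(y)\to|y|^2$ uniformly on bounded sets. Now $\theta(y)=\psi(y)-|y|^2$, and (3.2) is unaffected.

Choose $r_0\le1$ such that $I\le-f''/a\le3I$ for $|x|\le r_0$. Put $N=r_0/h$ and $w(y)=\min(|y|,N)$. For $|y|\le N$ we have

$$q''\ge I,\qquad\tfrac12|y|^2\le q\le\tfrac32|y|^2,\qquad|q'|\ge|y|.$$

Since $f$ is nonincreasing along rays from 0, we have $q\ge w^2/2$ everywhere.

Define $W_n(A)=(\widehat F-F_n)(hA)/\rho$. For $\lambda=a(1-h^2u)$, put

$$M_u(A)=\rho^{-1}\{\widehat F(hA)-\lambda|hA|\}=W_n(A)+\int_A(u+\psi_c-q).$$

Let $T_n(u)=T(\widehat F,\lambda)/\rho$ and $T_n=T(\widehat F)/\rho$. Let $T_{n,R}(u)$ be the version of $T_n(u)$ in which all sets $A$ are confined to $Q_R=[-R,R]^d$. It vanishes when $\lambda\le0$. Put $T_{n,R}=\sup_{u\in\mathbb R}T_{n,R}(u)$ and $\kappa=2/(d+5)$.

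**Lemma 4.3.** *There are constants $K_0,K$, not depending on $c$, with the following property. Let $R\ge K_0(1+c)$ be a power of 2, and put $\varepsilon_R=KR^{-\kappa/2}$ and $R^*=2^{d+2}R$. Under $F_n$, with probability at least $1-K/R-o(1)$ as $n\to\infty$:*

(i) *if $u\le R^2/8$, every $A\in\mathcal A$ with $M_u(A)>\varepsilon_R$ lies in $Q_{R^*}$;*

(ii) *if $R^2/8<u<h^{-2}$, then $T_n(u)$ and all the $T_{n,R'}(u)$ are at most $\varepsilon_R$;*

(iii) *$T_n\vee\varepsilon_R=T_{n,R'}\vee\varepsilon_R$ for all $R'\ge R^*$.*

**Proof.** For large $n$ we have $f_n\le2a$. Apply (4.2) to a cube $hQ$, with $\lambda=2a$ and $\delta=h^2s/2$. With probability at least $1-e^{-t}$,

$$|W_n(S)|\le s|S|+Ks^{-1}\{t+\log(2+s^2|Q|)\}^3$$

for all $S=A\cap Q$ and $S\in\mathcal B(Q)$.

For each $r=2^j\ge R$, use this bound with $t=j$ and $s=\min(r,N)^\kappa$. Apply it to $Q_r$, and to each of the $4^d-2^d$ cubes of side $r$ that tile $Q_{2r}\setminus Q_r$. The total failure probability is at most $K/R$. By the moment condition, with probability tending to 1 only the first $O(\log n)$ shells contain data, and beyond them $W_n\le0$.

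If $r\le N$, the remainder terms from scales $r$ and above sum to at most

$$K(\log r)^3r^{-\kappa}+K(\log n)^4N^{-\kappa}.$$

This does not exceed $r^{-\kappa/2}$ when $K_0$ and $n$ are large. Thus, for every power of 2 with $R\le r\le N$,

$$|W_n(S)|\le r^\kappa|S|+r^{-\kappa/2}\qquad\text{for }S=A\cap Q_r\text{ and }S\in\mathcal B(Q_r), \tag{4.4}$$

and $W_n(A\setminus Q_r)\le\int_{A\setminus Q_r}w^\kappa+r^{-\kappa/2}$. For large $K_0$ we have $\psi_c=0$ and $w^\kappa\le w^2/8$ outside $Q_r$. Since $q\ge w^2/2$, it follows that

$$M_u(A\setminus Q_r)\le r^{-\kappa/2}-\tfrac14\int_{A\setminus Q_r}w^2\qquad\text{if }u\le r^2/8. \tag{4.5}$$

We also take $K_0$ so large that $q+|\psi_c|\le R^2/16$ on the support of $\psi_c$, and $r^\kappa\le r^2/64$ for $r\ge R$.

(i) By (4.4), $M_u(A\cap Q_R)\le\frac14R^2|A\cap Q_R|+R^{-\kappa/2}$. If $M_u(A)>2R^{-\kappa/2}$, then (4.5) gives

$$\int_{A\setminus Q_R}w^2<R^2|A\cap Q_R|.$$

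Suppose $A$ contains a point $z\notin Q_{R^*}$. Then it contains $\frac12\{z+(A\cap Q_R)\}$. This set has volume $2^{-d}|A\cap Q_R|$ and lies outside $Q_R$, and $w\ge2^dR$ on it for large $n$. That contradicts the last display.

(ii) Levels with $u>N^2/32$ satisfy $\lambda<a(1-r_0^2/32)$. For these, use Theorem 2.2 with $\delta=\{n^{-1}(\log n)^b\}^{1/(\gamma+2)}$. Since $\gamma>d/2$, the bound is $o_p(\rho)$ under $F$, and hence under $F_n$ by contiguity. It was obtained from Lemma 4.1, so it applies simultaneously to the confined statistics.

Now let $R^2/8<u\le N^2/32$. Choose a power of 2 with $8u\le r^2<32u$. Then $R\le r\le N$, and $s=r^\kappa$ is at most $u/2$. The set $L=\{q\le u-s\}$ is compact and convex. It lies in $Q_r$ and contains the support of $\psi_c$, and $u+\psi_c-q\ge s$ on it. By (4.4), $M_u(S)\ge-r^{-\kappa/2}$ for $S\in\mathcal B(L)$.

If $A\in\mathcal A$ misses $L$, then (4.4) and (4.5) give

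$$M_u(A)\le\int_A(u+s-q)_++2r^{-\kappa/2}\le2s\,|A\cap\{q\le u+s\}|+2r^{-\kappa/2}.$$

The set on the right is convex. On it, $|q-u|\le s$, $|y|<N$ and $|q'|^2\ge2q/3\ge r^2/96$. By (2.3), the first term is at most $Ks^{(d+3)/2}/r=Kr^{-\kappa}$. Lemma 4.1 now yields (ii).

(iii) By (ii) we need only consider $u\le R^2/8$. For the dip, (i) and (2.1) place every frame of value greater than $\varepsilon_R$ inside $Q_{R^*}$.

For the excess mass, suppose $T_n(u)>\varepsilon_R$. Both members of a nearly optimal pair have $M_u>\varepsilon_R$, and so does a nearly optimal single set. By (i), $T_n(u)=T_{n,R'}(u)$. Conversely, suppose $T_{n,R'}(u)>\varepsilon_R$. Then some set has $M_u>\varepsilon_R$, so confinement does not alter $E_1$. Hence $T_n(u)\ge T_{n,R'}(u)>\varepsilon_R$, and we are in the previous case. $\square$

**Proof of Theorem 2.3.** Let $W$ be Gaussian white noise on $\mathbb R^d$, and put

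$$G_c(A)=W(A)+\int_A\{\psi_c(y)-|y|^2\}\,dy.$$

Let $\mathcal A_R$ consist of the members of $\mathcal A$ contained in $Q_R$. For ellipsoids and planar convex sets this class has a finite bracketing integral. The summands of $W_n$ are bounded by $h^2\to0$, and its covariances converge to $|A\cap A'|$. The bracketing central limit theorem for triangular arrays (VW, Theorem 2.11.9) therefore gives $W_n\to W$ weakly in $\ell^\infty(\mathcal A_R)$, under $F_n$.

Write $T^R(G)$ for the supremum over all real $\lambda$ of $T(G,\lambda)$, with sets confined to $Q_R$. This functional is Lipschitz on $\ell^\infty(\mathcal A_R)$, and vanishes at $G=0$. Hence $T_{n,R}\to Z_R(c)\equiv T^R(G_c)$ in distribution, jointly for finitely many $R$.

By Lemma 4.3(iii) and the portmanteau theorem, $Z_{R'}(c)\vee\varepsilon_R=Z_{R''}(c)\vee\varepsilon_R$ with probability at least $1-K/R$, whenever $R',R''\ge R^*$. So $Z_R(c)$ converges in probability, as $R\to\infty$, to a finite variable $Z(c)$, and

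$$P\{Z(c)\vee\varepsilon_R=Z_{R'}(c)\vee\varepsilon_R\}\ge1-K/R\qquad(R'\ge R^*). \tag{4.6}$$

Together with Lemma 4.3(iii), this proves that $T_n\to Z(c)$ in distribution. We define $Z=Z(0)$, and write $Z_R=Z_R(0)$.

Next we show that $Z$ has no atom at any $z>0$. By scaling, $\sigma^{-d/2}Z_{\sigma R^*}$ is distributed as $Z_{R^*}$ would be if the drift were multiplied by $\sigma^{(d+4)/2}$. By the Cameron–Martin formula, this law converges in total variation to that of $Z_{R^*}$ as $\sigma\downarrow1$. If $\varepsilon_R<z$, two applications of (4.6) give

$$P(Z=z)\le P(Z=\sigma^{d/2}z)+2K/R+o(1).$$

Let $\sigma\downarrow1$ through values for which $\sigma^{d/2}z$ is not an atom, and then let $R\to\infty$.

Finally we show that $Z>0$. In any cube, place infinitely many disjoint, shrinking copies of a frame with disjoint members. Their values for $G_0$, at level 0, are independent. The probability that a value is positive tends to $2^{-(d+2)}$. So almost surely the cube contains a frame of positive value, and in particular a set with $G_0(A)>0$. For the dip this gives $Z\ge Z_1>0$.

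For the excess mass, put $e_R=\sup_{A\in\mathcal A_R}G_0(A)$, which is positive and nondecreasing in $R$. By Lemma 4.3(i) and the portmanteau theorem, with probability at least $1-K/R-P(e_1\le\varepsilon_R)$ we have $e_{R'}=e_{R^*}$ for all $R'\ge R^*$. On that event, for all $R'\ge R^*+1$,

$$Z_{R'}\ge\sup\{G_0(A):A\in\mathcal A,\ A\subset Q_{R^*+1}\setminus Q_{R^*}\}>0.$$

Let $R'\to\infty$ and then $R\to\infty$. $\square$

**Proof of Theorem 3.1.** We have already proved (3.3). Since $\psi_c\in L_2$, the laws of $G_c$ and $G_0$ are mutually absolutely continuous. The same is therefore true of $Z(c)$ and $Z$. By contiguity, $\widehat C$ is consistent under $F_n$. Hence $p(c)=P\{Z(c)>z_\alpha\}$, which lies in $(0,1)$ and equals $\alpha$ at $c=0$.

Assume (3.2), and let $c\ge1$. Let $R$ be the least power of 2 with $R\ge K_0(1+c)$. Fix $R_1$, not depending on $c$, such that $R_1c\ge R^*$ and $t_0\equiv T^{R_1}(\Theta)>0$. This is possible because the sets $\{\theta>\lambda\}$ are bounded. By scaling, $c^{-(d+2)}Z_{R_1c}(c)$ is distributed as $T^{R_1}(\Theta+c^{-(d+4)/2}W)$. It follows from (4.6) that

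$$c^{-(d+2)}Z(c)\to t_0\quad\text{in probability as }c\to\infty. \tag{4.7}$$

Therefore $p(c)\to1$. $\square$

**Proof of Theorem 3.2.** Condition on the first half of the sample, and put $n_1=n/2$. For $i\ge1$ the set $A_i$ misses the interior of $A_0$, by (2.1), since a vertex of a simplex is not interior to it. So, given $Y_0+Y_i$, the count $Y_i$ is binomial with parameter $F(A_i)/\{F(A_0)+F(A_i)\}$.

(a) If $F$ is unimodal then $F(A_i)/|A_i|\le F(A_0)/|A_0|$ for some $i\ge1$. Otherwise the frame would have positive value at some level, contrary to Theorem 2.1(b). For this $i$ the binomial parameter is at most $\pi_i$, and so $P(P_i\le\alpha)\le\alpha$.

(b) Suppose the selected frame and level have value $v>0$ for the sampled distribution. Let $\bar p$ be the probability of the union of the frame. Put $V_i=(1-\pi_i)Y_i-\pi_iY_0$. Since $(1-\pi_i)|A_i|=\pi_i|A_0|$, we have $EV_i\ge n_1v$. Also $\operatorname{var}V_i\le n_1\bar p$.

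If $V_i\ge n_1v/2$, Chebyshev's inequality gives $P_i\le(Y_0+Y_i)/(n_1v)^2$. Applying Chebyshev's inequality to $V_i$, and Markov's to $Y_0+Y_i$, we obtain

$$P(\text{accept}\mid\text{first half})\le(d+1)(4+\alpha^{-1})\,\bar p/(n_1v^2). \tag{4.8}$$

Define $\Xi$ as in the proof of Theorem 2.1, using $\widehat F_1$. If $\Xi\le D(F)/3$ then $v\ge D(\widehat F_1)-\Xi\ge D(F)/2$. Part (b) follows from (4.8) and the bound $E\Xi^2\le K/n_1$.

(c) Relative to sample size $n_1$, the alternative has the form (3.1) with $c$ multiplied by a constant. Use the preceding local notation for that sample size. By (4.7), Lemma 4.3 and the weak convergence of $W_{n_1}$, the following hold with probability tending to 1, as first $n\to\infty$ and then $c\to\infty$:

- the selected frame has value at least $\rho t_0c^{d+2}/4$ for $\widehat F_1$;
- it lies in $hQ_{R_1c}$;
- $|W_{n_1}|\le t_0c^{d+2}/8$ on $\mathcal A_{R_1c}$.

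For the last assertion, note that the supremum of $|W|$ over $\mathcal A_{R_1c}$ is $O_p(c^{d/2})$. On this event $v\ge\rho t_0c^{d+2}/8$ and $\bar p\le K(ch)^d$. Since $n_1\rho^2=ah^d$, the bound (4.8) is $O(c^{-(d+4)})$. $\square$

Our last lemma is a one-sided lower bound for the empirical process on convex sets. Its proof perturbs a curved boundary at many scales, an idea used by Dudley (1982). Put $\nu=n(\widehat F-F)$. Let $\Psi(m)=(m\log m)^{1/2}$ if $d=3$, and $\Psi(m)=m^{(d-1)/(d+1)}$ if $d\ge4$.

**Lemma 4.4.** *Let $d\ge3$, and let $\Gamma=\Gamma_n$ be a cube on which $a/2\le f\le a$, with $m=na|\Gamma|\to\infty$. With probability tending to* 1, *some convex $A\subset\Gamma$ has $\nu(A)\ge\Psi(m)/K$, where $K$ depends only on $d$.*

**Proof.** Identify $\Gamma$ with $[0,1]^d$, and put $g_0(z)=\frac12-|z|^2/(2d)$ on $[0,1]^{d-1}$. Fix a smooth, nonzero function $\chi$, supported in $(0,1)^{d-1}$, with $0\le\chi\le\frac12$ and $\chi''\le I/d$.

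Let $B$ be a large integer, and $k_1$ the largest $k$ with $B^{k(d+1)}\le m$. If $d\ge4$ we use the single scale $k=k_1$. If $d=3$ we use all scales $k_1/4\le k\le k_1/2$. Let $J$ be the number of scales.

At scale $k$, divide $[0,1]^{d-1}$ into $B^{k(d-1)}$ equal cubes. To the cube with lowest corner $z_0$, attach the bump $J^{-1}B^{-2k}\chi\{B^k(z-z_0)\}$. Adding any collection of bumps to $g_0$ gives a concave function with values in $[0,1]$. The region under its graph is a convex subset of $\Gamma$.

Fix a function built from scales coarser than $k$. The bumps of scale $k$ define disjoint layers on top of its graph. The expected number of observations in each layer is at least

$$m_k=\tfrac12\,mJ^{-1}B^{-k(d+1)}\textstyle\int\chi.$$

For large $n$ this is at least $\frac12\int\chi$. Call a layer *good* if $\nu(\text{layer})\ge m_k^{1/2}$. By the normal and Poisson approximations to the binomial, for large $n$ each layer is good with probability at least $p_0>0$, where $p_0$ does not depend on $B$.

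Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so Chernoff's bound applies to the number of good layers. Their proportion is therefore at least $p_0/2$, except with probability at most $\exp(-p_0B^{k(d-1)}/8)$. At most $\exp(2B^{(k-1)(d-1)})$ functions can be built from the coarser scales. Take $B\ge32/p_0$. Then, with probability tending to 1, the proportion is at least $p_0/2$ for all these functions and all our scales simultaneously.

Now pass from coarse scales to fine ones, adding the good layers at each step. The region under $g_0$ has $\nu=O_p(m^{1/2})$, which is $o_p\{\Psi(m)\}$. The layers contribute at least

$$\tfrac12p_0\sum_kB^{k(d-1)}m_k^{1/2}\ge K^{-1}(m/J)^{1/2}\sum_kB^{k(d-3)/2}\ge\Psi(m)/K.\qquad\square$$

**Proof of Theorem 2.4.** Fix a frame $(A_0,\dots,A_{d+1})$ and a large constant $K_1$. Put

$$\sigma=K_1\{n^{-1}(\log n)^2\}^{1/7}\quad(d=3),\qquad\sigma=K_1n^{-1/(2d+1)}\quad(d\ge4),$$

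and take $\lambda=a(1+\sigma^2)$. Let $C^*$ be a convex hull of data points that attains $E_1(\widehat F,\lambda)$. Since $H_\lambda(C^*)\ge0$ and $f\le a$, we have $\nu(C^*)\ge\sigma^2na|C^*|$.

Apply (4.1), with $\delta=1$ and $t=\log n$, to a cube of polynomial size that contains the data with probability tending to 1. If $C^*\supset\sigma A_0$, we find that

$$\sigma^2\le K(n\sigma^3)^{-1/2}\log n\quad(d=3),\qquad\sigma^2\le K(n\sigma^d)^{-2/(d+1)}\quad(d\ge4).$$

Both inequalities are false when $K_1$ is large. By (2.1), with probability tending to 1 the set $C^*$ misses $\sigma A_i$ for some $i\ge1$.

For small $\varepsilon>0$, each $\sigma A_i$ contains a cube $\Gamma_i$ with $na|\Gamma_i|=m$, where

$$m=\varepsilon\sigma^{-4}\log n\quad(d=3),\qquad m=\varepsilon\sigma^{-(d+1)}\quad(d\ge4).$$

On these cubes $\lambda-f\le Ka\sigma^2$. By Lemma 4.4, with probability tending to 1 each $\Gamma_i$ contains a convex set $A$ with

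$$nH_\lambda(A)\ge K^{-1}\Psi(m)-K\sigma^2m.$$

For small enough $\varepsilon$, the right-hand side exceeds a positive multiple of $\sigma^{-2}\log n$ if $d=3$, and of $\sigma^{-(d-1)}$ if $d\ge4$. One of these sets $A$ is disjoint from $C^*$, so $\Delta(\widehat F)\ge H_\lambda(A)$. Substituting for $\sigma$ completes the proof. $\square$

## References

Ameijeiras-Alonso, J., Crujeiras, R.M., Rodríguez-Casal, A., 2019. Mode testing, critical bandwidth and excess mass. TEST 28, 900–919.

Bárány, I., Larman, D.G., 1988. Convex bodies, economic cap coverings, random polytopes. Mathematika 35, 274–291.

Becquart, C., Archimbaud, A., Ruiz, A.M., Smida, Z., 2026. A note on the folding test of unimodality: limitation and improved alternative. arXiv:2605.13326.

Berger, R.L., 1982. Multiparameter hypothesis testing and acceptance sampling. Technometrics 24, 295–300.

Bronshtein, E.M., 1976. ε-entropy of convex sets and functions. Siberian Math. J. 17, 393–398.

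Burman, P., Polonik, W., 2009. Multivariate mode hunting: data analytic tools with measures of significance. J. Multivariate Anal. 100, 1198–1218.

Cheng, M.-Y., Hall, P., 1998a. On mode testing and empirical approximations to distributions. Statist. Probab. Lett. 39, 245–254.

Cheng, M.-Y., Hall, P., 1998b. Calibrating the excess mass and dip tests of modality. J. Roy. Statist. Soc. Ser. B 60, 579–589.

Dudley, R.M., 1982. Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. Z. Wahrscheinlichkeitstheorie verw. Gebiete 61, 355–368.

Dunn, R., Gangrade, A., Wasserman, L., Ramdas, A., 2021. Universal inference meets random projections: a scalable test for log-concavity. arXiv:2111.09254.

Eckle, K., Bissantz, N., Dette, H., Proksch, K., Einecke, S., 2018. Multiscale inference for a multivariate density with applications to X-ray astronomy. Ann. Inst. Statist. Math. 70, 647–689.

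Genovese, C.R., Perone-Pacifico, M., Verdinelli, I., Wasserman, L., 2016. Non-parametric inference for density modes. J. Roy. Statist. Soc. Ser. B 78, 99–126.

Hartigan, J.A., 1987. Estimation of a convex density contour in two dimensions. J. Amer. Statist. Assoc. 82, 267–270.

Hartigan, J.A., Hartigan, P.M., 1985. The dip test of unimodality. Ann. Statist. 13, 70–84.

Hartigan, J.A., Mohanty, S., 1992. The runt test for multimodality. J. Classification 9, 63–70.

Joag-Dev, K., Proschan, F., 1983. Negative association of random variables with applications. Ann. Statist. 11, 286–295.

Kiefer, J., Wolfowitz, J., 1976. Asymptotically minimax estimation of concave and convex distribution functions. Z. Wahrscheinlichkeitstheorie verw. Gebiete 34, 73–85.

Kolyvakis, P., Likas, A., 2023. A multivariate unimodality test harnessing the dip statistic of Mahalanobis distances over random projections. arXiv:2311.16614.

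Massart, P., 2000. About the constants in Talagrand's concentration inequalities for empirical processes. Ann. Probab. 28, 863–884.

Müller, D.W., Sawitzki, G., 1991. Excess mass estimates and tests for multimodality. J. Amer. Statist. Assoc. 86, 738–746.

Nolan, D., 1991. The excess-mass ellipsoid. J. Multivariate Anal. 39, 348–371.

Polonik, W., 1995. Measuring mass concentrations and estimating density contour clusters – an excess mass approach. Ann. Statist. 23, 855–881.

Siffer, A., Fouque, P.-A., Termier, A., Largouët, C., 2018. Are your data gathered? In: Proc. 24th ACM SIGKDD Conf. on Knowledge Discovery and Data Mining, pp. 2210–2218.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.
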